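# Balanced Principal Subspace Sampling: The Optimal Subsample Size for Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional principal component analysis (FPCA) of a large dataset is often replaced by FPCA of a small weighted subsample. Existing methods guarantee a principal subspace error $\epsilon$ with about $G^2D/\epsilon^2$ curves. Here $G$ is the inverse relative eigengap, and $D$ is the subspace dimension plus the intrinsic dimension of the residual. We show that the best possible size, over all ways of selecting and weighting curves, is governed instead by
$$\frac{D}{\epsilon^2}+\frac{GD}{\epsilon}+\min\Big\{\frac{G^2D}{\epsilon^2},\,D^2\Big\}.$$
A deterministic balanced design attains this size. Lower bounds match it up to a constant when $G/\epsilon$ is polynomial in $D$, and up to $\log^2(G/\epsilon)$ whenever $D\ge\log(G/\epsilon)$. The design also adapts to the spectrum. For eigenvalues $s^{-\alpha}$, a subsample of $C$ curves gives subspace error of order $C^{-\alpha/2}$ and functional linear regression error of order $C^{-\alpha}$. Both rates are optimal.

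## 1. Introduction

Spectroscopic surveys, remote sensing and metering networks produce millions of curves, and the analysis of such data usually begins with FPCA. One way to handle the volume is to keep a small weighted subset of the curves. Since the subset consists of actual observations, it can be stored, inspected or followed up in place of the whole collection. This idea appears both in randomized linear algebra and in survey sampling of curves [2].

He and Yan [10] designed a sampling probability aimed at the principal subspace. They showed that the required subsample size is controlled by an intrinsic dimension and the eigengap. Their work raises the question studied here: over all designs, how many curves are needed?

### 1.1. Review of Functional Principal Subspace Sampling

Let $x_1,\dots,x_N$ be fixed elements of an infinite dimensional real Hilbert space $\mathcal H$, with empirical covariance operator
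$$\Sigma=\frac1N\sum_{n}x_n\otimes x_n=\sum_s\lambda_s\,\theta_s\otimes\theta_s,\qquad \lambda_1\ge\lambda_2\ge\cdots .$$
Suppose $\lambda_R>\lambda_{R+1}$, and let $P$ be the projection onto $H_1=\operatorname{span}\{\theta_1,\dots,\theta_R\}$. Following [10], put
$$G_R=\frac{\lambda_R}{\lambda_R-\lambda_{R+1}},\qquad \Delta_R=\sum_{s>R}\frac{\lambda_s}{\lambda_{R+1}},$$
with $\Delta_R=0$ if $\lambda_{R+1}=0$. For a fixed dataset we write $G=G_R$ and $D=R+\Delta_R$.

A *subsample of size $C$* is a vector $w\in[0,\infty)^N$ with at most $C$ nonzero entries. Its covariance operator is $\tilde\Sigma=N^{-1}\sum_n w_n\,x_n\otimes x_n$, with eigenvalues $\tilde\lambda_s$. For FPCA we require $\tilde\lambda_R>\tilde\lambda_{R+1}$, so that the leading rank-$R$ projection $\tilde P$ is defined. The *error* of the subsample is the operator norm $\|\tilde P-P\|$.

The FunPrinSS method of [10] draws curves independently, with probabilities proportional to
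$$\sum_{r\le R}\langle x_n,\theta_r\rangle^2/\lambda_r+\|(I-P)x_n\|^2/\lambda_R. \tag{1.1}$$
Its error bound requires $C$ of order at least $G^2D^2\log D/\epsilon^2$. The scores (1.1) are ridge leverage scores up to a factor of two, so the analysis of [4] can remove one factor of $D$. The stable rank sparsifier of [5] also removes the logarithm. With a perturbation argument this gives $O(G^2D/\epsilon^2)$, the best dimension-free bound known to us.

### 1.2. Limitation of Independent Sampling

Let $E=\tilde\Sigma-\Sigma$ and $E_{rs}=\langle\theta_r,E\theta_s\rangle$. To first order, $\tilde P-P$ has entries $E_{rs}/(\lambda_r-\lambda_s)$ for $r\le R<s$. Under independent draws, $E_{rs}$ is an average of $C$ independent terms. It is therefore of order $C^{-1/2}$ unless it vanishes identically. However, $E_{rs}$ is linear in the weights, so a dependent design can set about $C$ of these entries to zero.

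As a toy example, take $R=1$, $\lambda_1=1$, $\lambda_2=0.999$, and $\lambda_s\le 2^{-s}$ for $s\ge3$. Only $E_{12}$ is divided by the small gap. If we force $E_{12}=\dots=E_{1m}=0$, the first order error involves only the eigenvalues beyond $m$.

A second order effect remains, because $\theta_1$ and $\theta_2$ still interact through the products $E_{1s}E_{s2}$ with $s>m$. This interaction is divided by the gap and is not linear in the weights. In finite dimension $L$, Carathéodory's theorem removes all error with $O(L^2)$ points [11]. One might hope that $D$ can replace $L$, so that the gap disappears entirely. We show that it does not, but that its cost falls from quadratic to linear.

### 1.3. Contributions of This Work

1. Theorem 5 determines the optimal subsample size in terms of $D$, $G$ and $\epsilon$, up to an explicit factor in one of its three terms.
2. Theorems 6 and 7 bound the error from above and below by tail sums of the eigenvalues. Under polynomial or exponential decay, the optimal error is far below the Monte Carlo rate.
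3. Theorem 10 treats functional linear regression (FLR). A subsample of size $O(D^2+GD/\epsilon)$ suffices there, with no $\epsilon^{-2}$ term.

The upper bounds use several existing ideas. Imposing exact equations on a sample is the principle of balanced sampling [7]. Spectral sparsification [1] can be combined with such equations [9, 13, 16]. Our Proposition 1 is the discrepancy walk of Lau, Wang and Zhou [13], run with a weighted barrier in the spirit of [5] so that a trace replaces the dimension.

Tail sums of eigenvalues are known to govern sampling recovery [8] and quadrature with positive weights [15], with lower bounds in [12]. Related gains appear in low-rank thinning [3]. For $R=1$ our first order term is essentially such a quadrature error. Coresets for subspace approximation (see [14]) preserve reconstruction costs, which is a different target from the projection $P$.

The main new step is the lower bound in Theorem 8(b). It exhibits a second order error that no choice of sparse weights can cancel.

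Throughout, $c$ and $K$ denote positive absolute constants that may change between statements, and $\lesssim$ hides such a constant. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, $\tilde Q=I-\tilde P$, and $\Sigma_1$ for the restriction of $\Sigma$ to $H_1$. Section 2 gives the design, Section 3 its analysis, and Section 4 the extension to FLR. Longer proofs are in the appendices.

## 2. Balanced Principal Subspace Sampling for FPCA

### 2.1. Sparsification with Balancing Equations

A *balancing equation* has the form $\sum_n(w_n-1)f_n=0$ for given numbers $f_1,\dots,f_N$.

**Proposition 1.** *Suppose $\Gamma=N^{-1}\sum_n v_n\otimes v_n$ satisfies $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le d$, where $d\ge1$. Let $C\ge10^6d$, and prescribe at most $C/5$ balancing equations. Then some $w\ge 0$ with at most $C$ nonzero entries satisfies these equations and*
$$\Big\|\frac1N\sum_n(w_n-1)\,v_n\otimes v_n\Big\|\le10^3\sqrt{d/C}.$$
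*The weights are found deterministically, by a number of standard matrix computations that is polynomial in $N$.*

### 2.2. The Balanced Design

Rescale the data so that $\lambda_R=1$. Let $M$ have eigenfunctions $\theta_s$ and eigenvalues $\max(\lambda_s,1)$, and set
$$y_n=M^{-1/2}x_n,\qquad F=M^{-1/2}EM^{-1/2}.$$
Then $\|y_n\|^2$ is the FunPrinSS score (1.1). The covariance of the $y_n$ has norm at most $1$ and trace at most $D$.

Let $k$ be the number of eigenvalues $\lambda_s\ge1/2$, so that $R\le k\le2D$. For $1\le t\le D$ define
$$m_t=\Big\lfloor\frac{C}{40t}\Big\rfloor,\qquad \delta_t^2=\frac1{C\lambda_R}\sum_{s>C/(100t)}\lambda_s, \tag{2.1}$$
and let $Q_t$ be the projection onto the orthogonal complement of $\theta_1,\dots,\theta_{m_t}$.

> **Algorithm 1 (Balanced FPCA).**
>
> 1. Form $v_n=\frac12\big(y_n,\ \sqrt{D/C}\,Q_Rx_n/\delta_R,\ \sqrt{D/C}\,Q_Dx_n/\delta_D\big)$. Omit a component if its $\delta_t$ is zero.
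> 2. Apply Proposition 1 with $d=D$ and the equations
> $$E_{rs}=0\quad\text{if }(r\le R,\ s\le m_R)\text{ or }(r\le k,\ s\le m_D). \tag{2.2}$$
> 3. Return the weights and the leading $R$ eigenfunctions of $\tilde\Sigma$.

The first family in (2.2) reduces the first order error. The second keeps the eigengap open.

**Lemma 2.** *Let $C\ge KD^2$ and $K_0=4000$. Then $k\le m_D\le m_R$ and $\delta_1^2\le\delta_R^2\le\delta_D^2\le D/C$. Algorithm 1 is well defined, and*
$$\|F\|\le\tfrac14,\qquad \|Q_tEM^{-1/2}\|\le K_0\delta_t\quad(t=R,D). \tag{2.3}$$

*Proof.* For $K$ large, $C/(100t)\ge2D$ for all $t\le D$. This gives the first two claims. The interval $(C/(100t),m_t]$ contains at least $C/(100t)$ integers, so
$$\frac{C}{100t}\,\lambda_{m_t+1}+\sum_{s>m_t}\lambda_s\le C\delta_t^2. \tag{2.4}$$
Hence each component of $2v_n$ has covariance of norm at most $1$ and trace at most $D$. With up to four such components, the $v_n$ satisfy the hypothesis of Proposition 1. There are at most $3C/40$ equations in (2.2). The individual blocks of the resulting bound give $\|F\|\le K_0\sqrt{D/C}$ and the rest of (2.3). ∎

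*Remark.* Algorithm 1 uses the full sample eigenfunctions. It shows how far a dataset can be compressed, and we do not claim that it is faster than full sample FPCA.

## 3. Theoretical Analysis of Subsampled FPCA

As in [10], the analysis is conditional on the dataset, and the only assumption is $\lambda_R>\lambda_{R+1}$. The lower bounds hold for every weight vector, and hence for every realization of any random or adaptive design. The datasets used in them can be centered by adjoining $-x_n$ for each $x_n$, which changes none of the bounds.

### 3.1. Operator Perturbation

The upper bounds use a relative form of the Davis–Kahan argument [6].

**Lemma 3.** *Let $\lambda_R=1$, $\|F\|\le1/4$ and $\tilde\lambda_{R+1}<\min(1,\tilde\lambda_R)$. Then $M\preceq2(\tilde\Sigma+I)$ and $\|M^{1/2}\tilde Q\|\le2$. Moreover, every linear map $\iota:H_1\to\mathcal H$ satisfies*
$$\|\tilde Q\iota\|\le\frac{2}{1-\tilde\lambda_{R+1}}\,\big\|M^{-1/2}(\tilde\Sigma\iota-\iota\Sigma_1)\Sigma_1^{-1}\big\|.$$

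*Proof.* We have $M\preceq\Sigma+I\preceq\tilde\Sigma+I+M/4$, which gives the first two claims. For the third, take norms in
$$\tilde Q\iota=\tilde\Sigma\tilde Q\iota\Sigma_1^{-1}-\tilde Q(\tilde\Sigma\iota-\iota\Sigma_1)\Sigma_1^{-1},$$
using $\|\tilde\Sigma\tilde Q\|=\tilde\lambda_{R+1}$ and $\|\Sigma_1^{-1}\|=1$. ∎

A lower bound cannot assume that $\tilde\Sigma$ is close to $\Sigma$, because the weights might widen the gap deliberately. The following structure prevents this.

Fix $0<\gamma\le1/2$ and put $q=1-\gamma$. Consider a dataset in $\mathbb R^R\oplus\mathbb R^R\oplus H_3$, with $H_3$ finite dimensional. It consists of *plus curves* $(a_n,\sqrt q\,a_n,z_n)$ and *minus curves* $(a_n,-\sqrt q\,a_n,0)$. Summing over curves of the indicated sign, define
$$A_\pm=\frac1N\sum_\pm w_na_na_n^\top,\qquad B=\frac1N\sum_+w_nz_na_n^\top,\qquad T=\frac1N\sum_+w_nz_nz_n^\top.$$
Call the dataset *paired* if:

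- $A_+=A_-=I/2$ and $B=0$ when all weights equal one;
- for some $\eta\le1/100$, we have $\|T\|\le\eta\|A_+\|$ for all $w\ge0$.

A paired dataset has $\Sigma=I\oplus qI\oplus T$, with $T$ taken at unit weights. Thus $P$ projects onto the first summand and $G_R=1/\gamma$.

**Lemma 4.** *Suppose a subsample of a paired dataset has error at most $\epsilon\le1/100$. Rescale its weights so that $\tilde\lambda_R=1$. Then $\|T\|\le2\eta$, and $S=B^\top(I-T)^{-1}B$ satisfies*
$$\|A_++S-A_-\|\le17\epsilon\gamma,\qquad \|A_++S-I/2\|\le2\gamma,\qquad 0.4\,I\preceq A_++S\preceq1.5\,I.$$

### 3.2. Main Results

Let $C^*(D,G,\epsilon)$ be the smallest $C$ with the following property. For every dataset and every $R$ with $R+\Delta_R\le D$ and $G_R\le G$, some subsample of size $C$ has error at most $\epsilon$.

**Theorem 5.** *For $D\ge16$, $G\ge2$ and $0<\epsilon\le1/100$,*
$$C^*(D,G,\epsilon)\le K\Big[\frac D{\epsilon^2}+\frac{GD}{\epsilon}+\min\Big\{\frac{G^2D}{\epsilon^2},D^2\Big\}\Big],$$
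$$C^*(D,G,\epsilon)\ge c\Big[\frac D{\epsilon^2}+\frac{GD}{\Lambda\epsilon}+\min\Big\{\frac{G^2D}{\epsilon^2},D^2\Big\}\Big],$$
*where $\Lambda=(G/\epsilon)^{K/D}\log^2(G/\epsilon)$. If $G/\epsilon\le D^b$, then $\Lambda$ may be replaced by a constant depending only on $b$.*

For fixed $\epsilon$, the optimal size passes through three regimes as the gap shrinks.

| Inverse gap | Order of $C^*$ |
|---|---|
| $G\le\sqrt D$ | $G^2D$ |
| $\sqrt D\le G\le D$ | $D^2$ |
| $G\ge D$ | $GD$, up to the factor $\Lambda$ |

We do not determine the exact order within the factor $\Lambda$ when $G/\epsilon$ is superpolynomial in $D$. Theorem 5 follows from the next three results.

**Theorem 6.** *Fix a dataset, and let $D=R+\Delta_R$ and $G=G_R$.*

*(a) If $C\ge KG^2D$, some subsample of size $C$ has error at most $KG\sqrt{D/C}$.*

*(b) If $C\ge KD^2$ and $KG\delta_D^2\le1$, Algorithm 1 gives*
$$\|\tilde P-P\|\le K\big(\delta_R+G\delta_R^2\big).$$

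Part (a) is essentially the known bound from Section 1.1. In part (b), the first order term is free of the gap, and neither term depends on $\lambda_1/\lambda_R$.

**Theorem 7.** *Fix any finitely supported spectrum with $\lambda_R>\lambda_{R+1}$. For an integer $1\le j\le R$, put*
$$\omega_j=\frac1{2C\lambda_{R-j+1}}\sum_{s>R+2C/j}\lambda_s.$$
*There is a dataset with this spectrum on which, for every $C$, every subsample of size $C$ has error at least $\frac13\min(1,\sqrt{\omega_j})$.*

Take $j=\lceil R/2\rceil$. If $\lambda_{R-j+1}$ is comparable to $\lambda_R$, this bound matches $\delta_R$ up to constant factors in the error and in $C$.

**Theorem 8.** *Let $G\ge2$ and $0<\epsilon\le1/100$.*

*(a) For every integer $R\ge8$, $C^*(2R,G,\epsilon)\ge c\min\{G^2R/\epsilon^2,R^2\}$.*

*(b) Let $d\ge1$ be an integer, let $R=2d+1$, and let $p\ge4$ be even. Let $r_p$ be the probability that simple random walk on $\mathbb Z^d$ is at the origin after $p$ steps. If $G\ge1/\epsilon$, then*
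$$C^*(3R,G,\epsilon)\ge\min\Big\{\frac1{2R^2r_p},\ \frac{10^{-6}\,dG}{p^2\epsilon}\Big\}.$$

The idea of (b) is as follows. The vectors $a_n$ lie on a quadratic cone, so one linear combination of the entries of $A_\pm$ vanishes for all weights. By Lemma 4, the same combination of the entries of $S$ must be $O(\epsilon\gamma)$. We build the $z_n$ from the Green function of a random walk. This forces that combination to be at least of order $d/(p^2C)$, up to a negligible term.

*Remark.* Fix $d$, take $p$ of order $(G/\epsilon)^{2/(d+4)}$, and use (B.3) below. Part (b) then gives $C^*\ge c_d(G/\epsilon)^{d/(d+4)}$ for some $c_d>0$. So the gap cannot be removed even when $R+\Delta_R\le9$.

### 3.3. Rates under Eigenvalue Decay

Given a sequence $(\lambda_s)$, consider all datasets whose nonzero eigenvalues form an initial segment of it of length greater than $R$. Let $e(C)$ be the supremum, over these datasets, of the infimum of the error over subsamples of size $C$.

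**Corollary 9.** *If $\lambda_s=s^{-\alpha}$ with $\alpha>1$, then*
$$e(C)\asymp R^{\alpha-1/2}C^{-\alpha/2}\qquad\text{for }C\ge K_\alpha R^{2+1/\alpha},$$
*with constants depending only on $\alpha$. If $\lambda_s=e^{-\alpha s}$ with $\alpha>0$, then $-\log e(C)\asymp\alpha C/R$ for all sufficiently large $C$.*

*Proof.* In the first case $D$ and $G$ are $O(R)$, and $\delta_R^2\le\delta_D^2=O(R^{2\alpha-1}C^{-\alpha})$. The condition on $C$ makes $G\delta_D$ small, so Theorem 6(b) gives the upper bound. Theorem 7, with $j=\lceil R/2\rceil$ and a long initial segment, gives the lower bound. In the second case use Theorem 6(b) and Theorem 7 with $j=R$. ∎

## 4. Extension: Functional Linear Regression

Let $Y_1,\dots,Y_N$ be scalar responses with $\|Y\|_N^2=N^{-1}\sum_nY_n^2>0$. Put $\hat z=N^{-1}\sum_nY_nx_n$ and $\tilde z=N^{-1}\sum_nw_nY_nx_n$. The full sample and subsampled estimators of [10] are $\hat\Psi=\Sigma^+\hat z$ and $\tilde\Psi=\tilde\Sigma^+\tilde z$, where $+$ denotes the inverse truncated at rank $R$. The root mean squared difference of their predictions over the full sample is $\|\Sigma^{1/2}(\tilde\Psi-\hat\Psi)\|$.

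With $\lambda_R=1$, define $Z:H_1\to\mathcal H$ by
$$Z\theta_r=\sum_{s>m_R}\frac{E_{rs}}{\lambda_r-\lambda_s}\,\theta_s. \tag{4.1}$$
This map is linear in $w-\mathbf 1$. Modify Algorithm 1 by appending the coordinate $Y_n/(2\|Y\|_N)$ to $v_n$ and adding the balancing equations
$$P(\tilde z-\hat z)=0,\qquad Z^*\hat z=0,\qquad (I-Q_1)Z\hat\Psi=0. \tag{4.2}$$
There are at most $2R+C/40$ new equations, so Lemma 2 still holds. Unlike FunPrinSS, this design reads the responses.

**Theorem 10.** *(a) Under the conditions of Theorem 6(b), the modified algorithm satisfies the bound stated there, and also*
$$\|\Sigma^{1/2}(\tilde\Psi-\hat\Psi)\|\le KG\delta_R^2\,\|Y\|_N\le K\frac{GD}{C}\,\|Y\|_N.$$

*(b) For every spectrum as in Theorem 7, there is a dataset with responses on which every subsample of size $C$ has*
$$\|\Sigma^{1/2}(\tilde\Psi-\hat\Psi)\|\ge\tfrac12\min(1,\omega_1)\,\|Y\|_N.$$

For fixed $R$ and $\lambda_s=s^{-\alpha}$, the optimal worst-case regression error is therefore of order $C^{-\alpha}$.

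## Appendix A. Proof of Proposition 1

We work in the span of the $v_n$, and write $\ell\le N$ for its dimension.

**One round.** Let $n\ge16$, and let $B_1,\dots,B_n\succeq0$ satisfy $\sum_i B_i\preceq I$ and $\sum_i\operatorname{tr}B_i\le d$. Let $\mathcal V\subset\mathbb R^n$ be a subspace of codimension at most $n/4$. We find $f\in\mathcal V\cap[-1,1]^n$ with at least $n/2$ entries equal to $\pm1$ and
$$\Big\|\sum_if_iB_i\Big\|\le56\sqrt{d/n}. \tag{A.1}$$

Put $A_i=B_i\oplus(-B_i)$, $|A_i|=B_i\oplus B_i$ and $A(f)=\sum_i f_iA_i$. Let $W=\sum_i|A_i|+I/(2\ell)$, so that $\operatorname{tr}W\le3d$. With $\kappa=64/n$, define
$$\Phi(f)=\min_{u>\lambda_{\max}(A(f))}\big\{u+\kappa\operatorname{tr}\big(W(uI-A(f))^{-1}\big)\big\}.$$
Then $\|\sum_i f_iB_i\|\le\Phi(f)$ and $\Phi(0)\le16\sqrt{3d/n}$.

At the minimizing $u$, the operator $J=(uI-A(f))^{-1}$ satisfies $\kappa\operatorname{tr}(WJ^2)=1$. Hence $\|J\|^2\le2\ell/\kappa$, and $\operatorname{tr}(WJ)\le\sqrt{3dn}/8$ by Cauchy–Schwarz.

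If $\|h\|\le\sigma:=\sqrt{\kappa/(8\ell)}$, then $\|J^{1/2}A(h)J^{1/2}\|\le1/2$. Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$,
$$\Phi(f+h)\le\Phi(f)+\kappa\operatorname{tr}(JWJA(h))+h^\top Hh,\qquad H_{ij}=2\kappa\operatorname{tr}(JWJA_iJA_j). \tag{A.2}$$
The matrix $H$ is a Gram matrix. All the operators are block diagonal, so
$$H_{ii}=2\kappa\operatorname{tr}(JWJ|A_i|J|A_i|)\le2\kappa\operatorname{tr}(JWJ|A_i|)\operatorname{tr}(J|A_i|).$$
Using Cauchy–Schwarz, $\sum_i|A_i|\preceq I$ and $\sum_i|A_i|\preceq W$, we get
$$\operatorname{tr}H^{1/2}\le\sum_i\sqrt{H_{ii}}\le\sqrt{2\operatorname{tr}(WJ)}.$$
Thus at most $n/8$ eigenvalues of $H$ exceed $\beta=16\sqrt{3d}\,n^{-3/2}$.

Start at $f=0$. While more than $n/2$ entries of $f$ lie in $(-1,1)$, choose $0\ne h\in\mathcal V$ supported on these entries such that:

- $h$ is orthogonal to $f$ and to the eigenvectors of $H$ with eigenvalue above $\beta$;
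- the linear term in (A.2) vanishes.

These requirements, with $h\in\mathcal V$, are at most $n/4+n/8+2\le n/2$ linear conditions, so $h$ exists. Move along $h$ by length $\sigma$, or until a new entry reaches $\pm1$. A step $h$ increases $\|f\|^2$ by $\|h\|^2$ and $\Phi$ by at most $\beta\|h\|^2$. The walk ends within $n+n/\sigma^2$ steps, with $\Phi\le\Phi(0)+\beta n\le32\sqrt{3d/n}$. This proves (A.1).

**Iteration.** Add one balancing equation that preserves $\operatorname{tr}\Gamma$, and start from $w=\mathbf1$. While the support has size $n>C$, apply (A.1) to $B_i=w_i\,v_i\otimes v_i/(2N)$. Here $\mathcal V$ consists of the $f$ for which $w_i\mapsto w_i(1+f_i)$ preserves all the equations. Change the sign of $f$ if necessary so that at least $n/4$ entries equal $-1$, and make this update.

Each round shrinks the support to at most $3/4$ of its size and adds error at most $112\sqrt{d/n}$. At every stage the accumulated error is therefore at most
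$$\frac{112}{1-\sqrt3/2}\sqrt{d/C}\le10^3\sqrt{d/C}\le1.$$
By induction, this also justifies $\sum_i B_i\preceq I$ in every round. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 6

Take $\lambda_R=1$, so that $\lambda_{R+1}=1-1/G$. Since $P$ and $\tilde P$ have equal rank, $\|\tilde P-P\|=\|\tilde QP\|$.

(a) Proposition 1 with $v_n=y_n$ gives $\|F\|\le10^3\sqrt{D/C}\le1/(4G)$. By the min–max principle, $\tilde\lambda_R\ge1-1/(4G)$ and $\tilde\lambda_{R+1}\le1-3/(4G)$. Lemma 3, with $\iota$ the inclusion of $H_1$, gives $\|\tilde QP\|\le\frac83G\|F\|$.

(b) By (2.2), $P\tilde\Sigma P=P\Sigma P$, so $\tilde\lambda_R\ge1$. Write $u\perp H_1$ as $u'+u''$, where $u'\in\operatorname{span}\{\theta_{R+1},\dots,\theta_k\}$ and $u''\perp\theta_1,\dots,\theta_k$. By (2.2), $Eu'=Q_DEM^{-1/2}u'$. Hence (2.3) gives
$$\begin{aligned}\langle u,\tilde\Sigma u\rangle&\le(1-1/G)\|u'\|^2+2K_0\delta_D\|u'\|\|u''\|+\tfrac34\|u''\|^2\\&\le(1-1/G+8K_0^2\delta_D^2)\|u'\|^2+\tfrac78\|u''\|^2.\end{aligned}$$
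If $16K_0^2G\delta_D^2\le1$, it follows that $\tilde\lambda_{R+1}\le1-1/(8G)$.

The map $Z$ of (4.1) satisfies $Z=Q_RZ$, and $Z\Sigma_1-\Sigma Z=Q_RE=E$ on $H_1$. Thus, on $H_1$,
$$Z\Sigma_1^{1/2}=\Sigma Q_R\,(Z\Sigma_1^{1/2})\,\Sigma_1^{-1}+Q_REM^{-1/2}.$$
Since $\|\Sigma Q_R\|\le1/2$, we get $\|Z\|\le\|Z\Sigma_1^{1/2}\|\le2K_0\delta_R$.

Put $\iota h=h+Zh$ and $X=\tilde Q\iota$. Direct substitution gives the identity below, and Lemma 3 gives the bound:
$$\tilde\Sigma\iota-\iota\Sigma_1=EZ,\qquad \|X\|\le16G\,\|M^{-1/2}EQ_R\|\,\|Z\|\le32K_0^2G\delta_R^2. \tag{B.1}$$
Finally, $\|\tilde QP\|\le\|Z\|+\|X\|$. ∎

### B.2. Proof of Theorem 7

Choose $2^l$ larger than the number of nonzero eigenvalues. Let $\chi_0,\dots,\chi_{2^l-1}$ be the Walsh functions on $\{0,1\}^l$, ordered so that the first $2^i$ depend only on the first $i$ bits. Put $z_\xi=\sum_{s\ge1}\sqrt{\lambda_{R+s}}\,\chi_s(\xi)\,\theta_{R+s}$.

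Let $(u_\xi)$ be real coefficients, at most $n$ of them nonzero, and put $\hat u_s=\sum_\xi u_\xi\chi_s(\xi)$. Parseval's identity on the first $i$ bits and Cauchy–Schwarz give $\sum_{s<2^i}\hat u_s^2\ge2^i\hat u_0^2/n$. For $1\le J<2^l$, choose $i$ with $2^i\le J+1<2^{i+1}$. This yields $\sum_{s=1}^J\hat u_s^2\ge\hat u_0^2(J-2n)_+/(2n)$. Summation by parts now gives
$$\Big\|\sum_\xi u_\xi z_\xi\Big\|^2\ge\frac{\hat u_0^2}{2n}\sum_{s>R+2n}\lambda_s. \tag{B.2}$$

The dataset has one curve for each $r\le R$ and each $\xi$:
$$x_{r,\xi}=\sqrt{R\lambda_r}\,\theta_r+\mathbf 1\{r>R-j\}\sqrt{R/j}\;z_\xi .$$
By orthogonality of the Walsh functions, it has the prescribed spectrum.

Consider a subsample of size $C$ with error $\epsilon\le1/2$. Some $r>R-j$ has at most $C/j$ selected curves. Put $\alpha=\langle\theta_r,\tilde\Sigma\theta_r\rangle$, so that $\alpha\ge\tilde\lambda_R\|\tilde P\theta_r\|^2\ge\frac34\tilde\lambda_R>0$. Then $\tilde\Sigma\theta_r=\alpha(\theta_r+\zeta)$, where $\sqrt{j\lambda_r}\,\zeta$ is a convex combination of at most $C/j$ of the $z_\xi$. By (B.2), $\|\zeta\|^2\ge\omega_j$.

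On the other hand, $\alpha\|\tilde Q(\theta_r+\zeta)\|=\|\tilde\Sigma\tilde Q\theta_r\|\le\tilde\lambda_R\epsilon$, so $\|\tilde Q\zeta\|\le7\epsilon/3$. Since $P\zeta=0$, we have $\|\tilde Q\zeta\|\ge\frac{\sqrt3}2\|\zeta\|$. Therefore $\|\zeta\|\le3\epsilon$. ∎

### B.3. Proof of Lemma 4

Let $\alpha=\|A_++A_-\|$. The three diagonal blocks of $\tilde\Sigma$ are $A_++A_-$, $q(A_++A_-)$ and $T$, so $\|\tilde\Sigma\|\le3\alpha$. A unit vector $h$ in the second summand has $\|\tilde Ph\|\le\epsilon$. Hence $q\alpha\le1+3\alpha\epsilon^2$, which gives $\alpha\le3$ and $\|T\|\le3\eta$.

The block $B'=(B,\sqrt qB)$ of $\tilde\Sigma$ satisfies $\|B'\|^2\le2\alpha\|T\|\le18\eta$. So the map $\jmath h=(h,(I-T)^{-1}B'h)$ on $\mathbb R^{2R}$ has norm at most $2$. Direct multiplication gives $(\tilde\Sigma-I)\jmath h=(\Xi h,0)$, where
$$\Xi=\begin{pmatrix}F_+-I&\sqrt q\,F_-\\ \sqrt q\,F_-&qF_+-I\end{pmatrix},\qquad F_\pm=A_++S\pm A_-.$$

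Because $\tilde\lambda_R=1$, the operator $(2\tilde P-I)(\tilde\Sigma-I)$ is symmetric and positive semidefinite. So is $\jmath^*(2\tilde P-I)(\tilde\Sigma-I)\jmath$. Replacing $\tilde P$ by $P$ changes the latter by at most $\beta=4\epsilon\|\Xi\|$ in norm, and turns it into $\operatorname{diag}(I,-I)\,\Xi$. Its antisymmetric and symmetric parts then give
$$\sqrt q\,\|F_-\|\le\beta,\qquad(1-\beta)I\preceq F_+\preceq\frac{1+\beta}{q}I.$$

Both diagonal blocks of $\Xi$ therefore have norm at most $2(\gamma+\beta)$, and $\|\Xi\|\le2\gamma+3\beta$. It follows that $\|\Xi\|\le3\gamma$ and $\beta\le12\epsilon\gamma$. Thus
$$\|F_-\|\le17\epsilon\gamma,\qquad \|F_+-I\|\le3\gamma,\qquad F_+\succeq0.94I.$$
The three displayed claims follow from $A_++S=(F_++F_-)/2$. Finally, $S\succeq0$ gives $\|T\|\le\eta\|A_+\|\le1.5\eta$. ∎

### B.4. Proof of Theorem 8(a)

Take $\gamma=1/G$ and $z_n=0$. Let the plus curves have $a$ proportional to $e_i-e_j$ for $i<j$, or to $\mathbf1$. Let the minus curves have $a$ proportional to $e_i$. Since $\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top+\mathbf1\mathbf1^\top=RI$, the lengths can be chosen to make the dataset paired. Then $\Delta_R=R$.

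Apply Lemma 4 to a subsample of size $C$ with error at most $\epsilon$. Here $S=0$, the matrix $A_-$ is diagonal, and
$$A_+=\sum_{i<j}u_{ij}(e_i-e_j)(e_i-e_j)^\top+u_0\mathbf1\mathbf1^\top,$$
with nonnegative coefficients of which at most $C$ are nonzero. The bounds $0.4I\preceq A_+\preceq1.5I$ give $u_0\le1.5/R$. Taking traces, $U=\sum_{i<j}u_{ij}$ lies in $[0.1R,\,0.75R]$. Therefore
$$R(17\epsilon\gamma)^2\ge\|A_+-A_-\|_{HS}^2\ge\sum_{i<j}(u_{ij}-u_0)^2\ge\frac{U^2}C-2u_0U\ge\frac{R^2}{100C}-3.$$
Solving for $C$ proves the claim. ∎

### B.5. Proof of Theorem 8(b)

Put $t(\varphi)=d^{-1}\sum_{i=1}^d\cos\varphi_i$. We use two elementary bounds:
$$r_{2l}\le\Big(\frac l{2d}\Big)^l,\qquad r_{2l}\le2\Big(\frac d{4l}\Big)^{d/2}. \tag{B.3}$$
For the first, the steps of a closed walk can be matched in opposite pairs, and there are $(2l-1)!!\le l^l$ matchings. For the second, $r_{2l}$ is the mean of $t^{2l}$ over $[-\pi,\pi]^d$. We have $t^{2l}\le e^{-2l(1-t)}+e^{-2l(1+t)}$, and the two terms have equal means. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, each mean is at most $(\frac{\sqrt\pi}4\sqrt{d/l})^d$.

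**The dataset.** Let $L=2p$, and let $\varphi$ range over $(2\pi/L)\mathbb Z_L^d$. Let $\pi_j$ be the law of simple random walk on $\mathbb Z_L^d$ after $j$ steps. Then $\sum_\nu\pi_j(\nu)e^{i\nu\cdot\varphi}=t(\varphi)^j$, and $\pi_j(0)=r_j$ for $j\le p$. By Fourier inversion,
$$\pi_j(\nu)\le\pi_{j'}(0)\quad\text{whenever }j'\le j\text{ and }j'\text{ is even}. \tag{B.4}$$
Let $\mathcal B_i$ be the set of $\nu$ within $i$ steps of the origin, so $|\mathcal B_1|=R$ and $|\mathcal B_2|\le R^2$. Set
$$\gamma=\frac1G,\quad\rho=1-\frac1p,\quad\eta=\frac1{100p},\quad\kappa=\frac{2d\eta}p,\quad g(\nu)=\mathbf 1\{\nu\notin\mathcal B_1\}\;\kappa\sum_{j\ge1}\rho^j\pi_j(\nu).$$

Index the coordinates of $\mathbb R^R$ by $0,\dots,2d$, and define
$$a(\varphi)=(1,\sqrt2\cos\varphi_1,\sqrt2\sin\varphi_1,\dots,\sqrt2\cos\varphi_d,\sqrt2\sin\varphi_d).$$
Since $g$ is even and nonnegative, there are real vectors $z(\varphi)$ with
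$$\langle z(\varphi),z(\varphi')\rangle=\sum_\nu g(\nu)e^{i\nu\cdot(\varphi-\varphi')}.$$
For each $\varphi$, include the plus curve $(a(\varphi),\sqrt q\,a(\varphi),z(\varphi))$ and the minus curve $(a(\varphi),-\sqrt q\,a(\varphi),0)$.

Given weights, let $u(\varphi)$ be $1/N$ times the weight of the plus curve at $\varphi$, and put $\hat u(\nu)=\sum_\varphi u(\varphi)e^{i\nu\cdot\varphi}$. The matrix $A_+$ is unitarily equivalent to $(\hat u(\nu-\nu'))_{\nu,\nu'\in\mathcal B_1}$. Since $\langle a(\varphi),a(\varphi')\rangle=1+2d\,t(\varphi-\varphi')$, we also have
$$\|Be_0\|^2=\sum_\nu g(\nu)|\hat u(\nu)|^2,\qquad\frac1{2d}\sum_{i\ge1}\|Be_i\|^2=\sum_\nu(\pi_1*g)(\nu)|\hat u(\nu)|^2. \tag{B.5}$$

**The dataset is paired.** At unit weights $\hat u(\nu)=\frac12\mathbf 1\{\nu=0\}$. This gives $A_+=A_-=I/2$, and (B.5) gives $B=0$.

In the semidefinite order, the Gram matrix of the $z(\varphi)$ is at most the kernel $\kappa\sum_{j\ge1}\rho^jt^j$, evaluated at $\varphi-\varphi'$. That kernel is at most the entrywise product of $1+2dt$ and $\frac\kappa{2d}\sum_{j\ge1}\rho^jt^{j-1}$. The second factor is positive semidefinite with diagonal at most $\eta$. By Schur's inequality, entrywise multiplication by it scales operator norms by at most $\eta$. Applying this to the weighted Gram matrices gives $\|T\|\le\eta\|A_+\|$ for all weights.

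Finally, $\|z(\varphi)\|^2\le2d\eta$, so $\Delta_R\le R+2d\eta\le2R$.

**Upper bound on the second order term.** Take a subsample of size $C\le1/(2R^2r_p)$ with error at most $\epsilon$, scaled as in Lemma 4. Define
$$U=S_{00},\quad V=\frac1{2d}\sum_{i\ge1}S_{ii},\quad W=\sum_{\nu\notin\mathcal B_2}g(\nu)|\hat u(\nu)|^2,\quad W'=\sum_{\nu\in\mathcal B_2\setminus\mathcal B_1}g(\nu)|\hat u(\nu)|^2.$$
Every $a(\varphi)$ satisfies $a_0^2=\frac1{2d}\sum_{i\ge1}a_i^2$. Hence $(A_\pm)_{00}=\frac1{2d}\sum_{i\ge1}(A_\pm)_{ii}$, and Lemma 4 yields
$$V-U\le34\epsilon\gamma. \tag{B.6}$$

For $\nu\notin\mathcal B_2$, no neighbor of $\nu$ lies in $\mathcal B_1$, so $(\pi_1*g)(\nu)=g(\nu)/\rho$. Also $(1-2\eta)S\preceq B^\top B\preceq S$. Thus (B.5) gives
$$W\le\rho V,\qquad(1-2\eta)U\le W+W'. \tag{B.7}$$

For $\nu\in\mathcal B_2\setminus\mathcal B_1$ we have $\pi_j(\nu)\le d^{-2}$ for all $j\ge1$. This is direct for $j\le3$, and follows from (B.4) and $r_4\le d^{-2}$ for $j\ge4$. Hence $g(\nu)\le2\eta/d$ for these $\nu$. Each such $\hat u(\nu)$ is an off-diagonal entry of $(\hat u(\nu-\nu'))_{\nu,\nu'\in\mathcal B_1}$. By Lemma 4 and $\|S\|_{HS}^2\le1.5\operatorname{tr}S$,
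$$W'\le\frac{2\eta}d\|A_+-I/2\|_{HS}^2\le\frac{2\eta}d\big(8R\gamma^2+3(U+2dV)\big)\le48\eta\gamma^2+6\eta U+12\eta V.$$

With (B.7), this gives $(1-8\eta)U\le(\rho+12\eta)V+48\eta\gamma^2$. Now (B.6) and $\gamma\le\epsilon$ imply $(1-\rho-20\eta)V\le35\epsilon\gamma$. Since $1-\rho-20\eta=0.8/p$,
$$W\le V\le44\,p\,\epsilon\gamma. \tag{B.8}$$

**Lower bound from sparsity.** We have $U\le\|T\|\|A_+\|/(1-2\eta)\le4\eta$. So $\hat u(0)=(A_+)_{00}\ge0.4-U\ge1/3$. For even $j\ge p$, the function $t^j$ is nonnegative, and
$$\sum_\nu\pi_j(\nu)|\hat u(\nu)|^2=\sum_{\varphi,\varphi'}u(\varphi)u(\varphi')\,t(\varphi-\varphi')^j\ge\sum_\varphi u(\varphi)^2\ge\frac{\hat u(0)^2}C.$$
By (B.4), the frequencies in $\mathcal B_2$ contribute at most $R^2r_p\hat u(0)^2\le\hat u(0)^2/(2C)$. The others therefore contribute at least $1/(18C)$. The sum of $\rho^j$ over even $j\ge p$ is $\rho^p/(1-\rho^2)\ge p/8$. Hence
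$$W\ge\frac{\kappa p}{144\,C}=\frac{d}{7200\,p\,C}.$$
Together with (B.8), this gives $C\ge10^{-6}dG/(p^2\epsilon)$. ∎

### B.6. Proof of Theorem 5

For the upper bound, use Theorem 6(a) if $G^2D/\epsilon^2\le D^2$. Otherwise use Theorem 6(b) with the bound $\delta_t^2\le D/C$ from Lemma 2. For the lower bound, it suffices to obtain each term separately.

*First term.* Take $R=1$, $\lambda_1=1$ and $\lambda_2=1/2$. Follow these by at least $\max(D,4C)$ equal eigenvalues with sum $(D-2)/2$. Then $G_R=2$, $R+\Delta_R=D$ and $\omega_1\ge(D-2)/(8C)$. Theorem 7 forces $C\ge(D-2)/(72\epsilon^2)$.

*Third term.* Use Theorem 8(a) with $R=\lfloor D/2\rfloor$.

*Second term.* If $G<1/\epsilon$, it is dominated by the first term. Otherwise put $d=\lfloor(D-3)/6\rfloor\ge D/14$ and $y=D^3G/\epsilon$. If $p=2l\ge4$ satisfies $r_p\le1/y$, Theorem 8(b) gives $C^*\ge cGD/(p^2\epsilon)$. By (B.3), we may take
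$$l=\lceil\log_2y\rceil\ \text{ if }\log_2y\le d,\qquad l=\lceil d\,y^{2/d}\rceil\ \text{ otherwise}.$$
In both cases $p\lesssim y^{2/d}\log y$. This gives $p^2\lesssim\Lambda$ when $G/\epsilon\ge D$.

Now suppose $G/\epsilon\le D^b$. By the first bound in (B.3), $l=\lceil b\rceil+4$ works once $D$ exceeds a constant depending on $b$. For smaller $D$, the number $y$ is bounded in terms of $b$, and so is the preceding choice of $p$. This proves the last assertion of the theorem. Taking $b=1$ covers the remaining case $G/\epsilon<D$. ∎

## Appendix C. Proof of Theorem 10

(a) Normalize $\lambda_R=\|Y\|_N=1$. The proof in Section B.1 applies unchanged, and we keep its notation. Put $\tau=G\delta_R^2$. Then $\|X\|\lesssim\tau$, and $\|X\|,\|Z\|\le1/4$ if $K$ is large.

The added coordinate of $v_n$ gives
$$\|Q_R(\tilde z-\hat z)\|\le K_0\delta_R,\qquad \frac1N\sum_nw_nY_n^2\le2. \tag{C.1}$$
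The full sample fitted values are an orthogonal projection of $Y$, so $\|\hat\Psi\|\le\|\Sigma_1^{1/2}\hat\Psi\|\le1$.

Let $\Psi^\circ=\tilde P\iota\hat\Psi=\hat\Psi+Z\hat\Psi-X\hat\Psi$. By (4.2), $Z\hat\Psi$ lies in the range of $Q_1$. By (2.4), $\lambda_{m_1+1}\le100\delta_R^2$. With Lemma 3, this gives
$$\|\Sigma^{1/2}(\Psi^\circ-\hat\Psi)\|\le10\delta_R\|Z\|+2\|X\|\lesssim\tau.$$

It remains to bound $u=\tilde\Psi-\Psi^\circ$, which lies in the range of $\tilde P$. Put $\alpha=\|\tilde\Sigma^{1/2}u\|$ and $f=\tilde z-\tilde\Sigma\iota\hat\Psi$. Then $\tilde\Sigma u=\tilde Pf$, so $\alpha^2=\langle u,f\rangle$. Lemma 3 and $\tilde\lambda_R\ge1$ give $\|\Sigma^{1/2}u\|\le2\alpha$.

Since $\|X\|<1$, the map $\tilde P\iota$ is injective, and hence maps onto the range of $\tilde P$. Write $u=\iota h-Xh$ with $h\in H_1$. From $h=Pu+PXh$ we get $\|\Sigma_1^{1/2}h\|\le2\alpha+\frac12\|h\|$. Thus $\|h\|\le\|\Sigma_1^{1/2}h\|\le4\alpha$.

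By Cauchy–Schwarz, (C.1) and $\|\tilde\Sigma\tilde Q\|\le1$,
$$|\langle Xh,f\rangle|\le\sqrt2\,\|Xh\|+\|X\|^2\|h\|\lesssim\tau\alpha.$$
By (B.1), $f=\tilde z-\iota\Sigma_1\hat\Psi-EZ\hat\Psi$. By (4.2), $P\tilde z=\Sigma_1\hat\Psi$ and $Z^*\hat z=0$. Therefore
$$\langle\iota h,f\rangle=\langle Zh,Q_R(\tilde z-\hat z)\rangle-\langle Zh,Z\Sigma_1\hat\Psi\rangle-\langle M^{1/2}\iota h,\,M^{-1/2}EQ_RZ\hat\Psi\rangle.$$
Each term is $O(\delta_R^2\alpha)$, by (C.1), (2.3) and $\|Z\Sigma_1^{1/2}\|\le2K_0\delta_R$. Hence $\alpha^2\lesssim\tau\alpha$, which proves (a).

(b) Use the dataset of Section B.2 with $j=1$, scaled so that $\lambda_R=1$. Let $Y_n=\langle x_n,\theta_R\rangle$. Then $\|Y\|_N=1$, $\hat\Psi=\theta_R$ and $\tilde\Psi=\tilde P\theta_R$. The error is
$$\|\Sigma^{1/2}\tilde Q\theta_R\|\ge\langle\theta_R,\tilde Q\theta_R\rangle=\|\tilde Q\theta_R\|^2.$$
The range of $\tilde P$ lies in the span of the selected curves. By (B.2), an element of this span with $\theta_R$-coefficient $\beta$ has squared distance at least $(1-\beta)^2+\beta^2\omega_1$ from $\theta_R$. The minimum over $\beta$ is $\omega_1/(1+\omega_1)\ge\frac12\min(1,\omega_1)$. ∎
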